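# Similarity Networks Without Strict Positivity

Claude

*Autonomous unpublished manuscript*

## Preface

Heckerman proved that the graph union of the local knowledge maps in a similarity network is a correct global knowledge map, provided that no probability is zero. This paper determines exactly when that proviso can be dropped, for every network that his consistency algorithm accepts. The answer is a graphical test that runs in polynomial time. When the test fails, it identifies the unique least set of arcs from the distinguished node whose addition makes the construction sound for all distributions. For unrestricted networks, I show that deciding soundness and deciding consistency are both PSPACE-hard once zeros are allowed.

# 1 Introduction

A diagnostic expert may be unable to draw a knowledge map (Bayesian network) for a large domain, and yet have no trouble drawing one for two diseases. The *similarity network* of Heckerman (1991) rests on this observation. The expert connects pairs of hypotheses in a *similarity graph* and composes a *local knowledge map* for each edge. The union of these maps is the *global knowledge map*.

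## 1.1 A Problem with Zeros

Heckerman's soundness theorem (his Theorem 3.7) says that every strictly positive distribution that satisfies the local maps also satisfies the global map. It also says that minimal local maps yield a minimal global map.

In diagnosis, however, findings often rule out diseases. The Pathfinder system contained many zeros, so its global map had to be checked by hand. In his Section 4.4.1, Heckerman asks which distributions make the construction sound, and asks for a consistency algorithm that allows zeros. He also conjectures that, for comprehensive networks, soundness holds whenever no node becomes deterministic on passing from the global map to a local one.

## 1.2 Historical Background and Contributions

Heckerman gave a deterministic counterexample to soundness. He also noted that a complete similarity graph avoids the difficulty for nonminimal comprehensive networks. Geiger and Heckerman (1991, 1993, 1996) removed positivity from the problem of *inference*, by converting the local maps into separate networks for separate hypotheses. Their results do not say when the single global map is correct.

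Two ideas used here come from other settings. Connectedness of a support can replace positivity in the intersection property of conditional independence (Wilson, 1994; Fink, 2011; Peters, 2015). The districts of Section 3.2 correspond to the c-components of Tian and Pearl (2002), which Bareinboim and Pearl (2013) use to assemble a quantity in one population from factors belonging to others. In related work, Rabel et al. (2024) study how supports affect context-specific causal graphs. Li (2024) shows that implication from two Bayesian network structures is undecidable when they need not share an ordering.

The contributions of this paper are as follows.

- *An exact criterion for soundness.* Theorem 3.2, the main result, gives a necessary and sufficient graphical condition for the union to be sound for **all** distributions. It covers every network that Heckerman's consistency algorithm accepts. That requirement restricts only the graphs, and not the expert's probabilities.
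- *An optimal repair.* Algorithm 3.1 adds, in polynomial time, exactly those arcs from the distinguished node that soundness requires.
- *A condition on supports.* Theorems 3.1 and 3.4 apply to arbitrary networks. They contain Heckerman's theorem on global maps as a special case.
- *A limit.* Theorem 3.5 shows that, unless P = PSPACE, no polynomial-time test decides soundness or consistency for arbitrary networks with zeros.

## 1.3 Overview

Section 2 illustrates the problem and refutes the conjecture about deterministic nodes. Section 3 develops the theory, and Section 4 lists what remains open. The hardness proof is in Appendix A.

# 2 Zeros in a Similarity Network: Simple Examples

In this section, the distinguished variable $h$ has three hypotheses, and the similarity graph is the path $h_1$–$h_2$–$h_3$.

## 2.1 A Failure Without Deterministic Nodes

Let both local maps be $h\to x\to y$. Let $x$ be uniform on $\{x_1,x_2,x_3\}$ under $h_1$ and $h_3$, and uniform on $\{x_1,x_2\}$ under $h_2$. Let $y$ be binary. Under every hypothesis, set $p(y_+|x_1)=1/4$ and $p(y_+|x_2)=1/2$. Finally, set

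$$p(y_+|x_3,h_1)=1/4,\qquad p(y_+|x_3,h_3)=3/4 .$$

Both local maps are correct and minimal, and neither has a deterministic node. Yet their union asserts falsely that $y$ is independent of $h$ given $x$. Heckerman's conjecture therefore fails. The hypotheses $h_1$ and $h_3$ are compared only through $h_2$, where $x_3$ cannot occur.

## 2.2 Three Similar Networks

In *Network I*, both maps contain $u\to y\leftarrow v$. The first map also contains $h\to u$, and the second contains $h\to v$. Under $h_2$, the features $u$ and $v$ are independent, $u$ is distributed as under $h_3$, and $v$ is distributed as under $h_1$. Any instance of $(u,v)$ that is possible under both $h_1$ and $h_3$ is thus possible under $h_2$. The union is sound, wherever the zeros lie.

*Network II* adds $u\leftarrow w\to v$ to both maps. Let $w$ be a fair bit. Let $u=v=w$, except that $u$ is a fresh fair bit under $h_1$, and $v$ is a fresh fair bit under $h_3$. Let $y$ indicate the event that $h=h_1$ and $u\ne v$. The local maps hold, but their union does not.

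*Network III* adds the further arc $w\to y$ to both maps. As we shall see, its union is again sound for all distributions.

# 3 Theory of Similarity Networks with Zeros

## 3.1 Background

The distinguished variable $h$ takes values in a finite set $H$ of at least two hypotheses, each with positive prior probability. The nondistinguished variables, or *features*, form a finite set $Y$. Each feature has finitely many instances, and their number is not fixed in advance. An instance is *possible* under a hypothesis if it has positive probability given that hypothesis.

A *similarity network* $\mathcal N$ consists of a connected graph on $H$ and a directed graph $D_e$ for each edge $e$. We regard an edge as a set of two hypotheses. The nodes of $D_e$ are $h$ and some of the features. We say that $e$ *shows* these features and *omits* the others.

As in Heckerman's theory, $h$ has no parents, and the union $\mathcal G$ of the $D_e$ is acyclic. Features that no edge shows are discarded. A network is *comprehensive* if nothing is omitted, and *ordinary* if each $D_e$ is connected. Our results apply to both kinds. We write $C(y)$ for the set of parents of $y$ in $\mathcal G$.

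Fix an ordering of $Y$ consistent with $\mathcal G$, and let $Y_{<y}$ be the set of features that precede $y$. For $Z\subseteq\{h\}\cup Y_{<y}$ and $E\subseteq H$, let

$$I(y,Z,E)$$

be the following assertion: the distribution $p(y\,|\,h,Y_{<y})$ is the same at any two possible instances of $(h,Y_{<y})$ that agree on $Z$ and have their hypotheses in $E$. The assertion remains true if we enlarge $Z$ or shrink $E$.

A local map makes two claims, given $h\in e$. First, $D_e$ is a knowledge map for its own nodes. Second, the omitted features are jointly independent of those nodes. To express both claims, define $P_e(y)$ as follows:

- If $e$ shows $y$, then $P_e(y)$ is the set of parents of $y$ in $D_e$.
- If $e$ omits $y$, then $P_e(y)$ is the set of earlier features that $e$ omits.

By the chain rule, $p$ *satisfies* $\mathcal N$ if and only if $I(y,P_e(y),e)$ holds for all $y$ and $e$. Likewise, $p$ satisfies $\mathcal G$ if and only if $I(y,C(y),H)$ holds for all $y$. The construction is *sound for all distributions* if every $p$ that satisfies $\mathcal N$ satisfies $\mathcal G$.

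An arc $x\to y$ of $D_e$ is *superfluous* if $I(y,P_e(y)\setminus x,e)$ holds. The network is *minimal* for $p$ if $p$ satisfies it and no local arc is superfluous. Minimality of $\mathcal G$ is defined in the same way. The network is *consistent* if it is minimal for some $p$. It is *positively consistent* if it is minimal for some strictly positive $p$. Heckerman's Algorithms 3.1 and 3.2 test positive consistency.

We use the following elementary fact twice.

> $(*)$ If a function on a product set depends only on the coordinates in $P$, and also depends only on those in $P'$, then it depends only on those in $P\cap P'$.

## 3.2 Definitions and Examples

**Definition 3.1** *An edge $e$ is* **$z$-quiet** *if $D_e$ has no arc $h\to z$. In particular, every edge that omits $z$ is $z$-quiet. The* **$z$-regions** *are the connected components of the graph on $H$ formed by the $z$-quiet edges. We write $a\sim_z b$ if $a$ and $b$ lie in the same $z$-region.*

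**Definition 3.2** *For a hypothesis $c$, let $\Pi_c(z)$ be the intersection of the sets $P_e(z)\setminus h$ over all edges $e$ with an end in the $z$-region of $c$. The* **hypothesis-specific map** *$M_c$ is the graph on $Y$ in which each $z$ has parents $\Pi_c(z)$.*

These maps play the role of Heckerman's hypothesis-specific maps. The set $\Pi_c(z)$ depends on $c$ only through its $z$-region, and $\Pi_c(z)\subseteq P_e(z)$ whenever $c\in e$. Consequently, for each arc of $M_c$, an edge at $c$ either shows both ends of the arc or omits both.

**Definition 3.3** *A network is* **regular** *if the following hold for every feature $z$.*

*R1. Every edge with both ends in one $z$-region is $z$-quiet.*

*R2. If $e$ is $z$-quiet and shows $z$, then $P_e(z)=\Pi_c(z)$ for $c\in e$.*

Regularity can be checked in polynomial time.

**Lemma 3.1** *Every positively consistent network is regular.*

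**Proof:** Let $\mathcal N$ be minimal for a strictly positive $p$. The function $F_c=p(z\,|\,Y_{<z},c)$ is defined on all instances of $Y_{<z}$. It is the same at both ends of a $z$-quiet edge, and hence throughout a $z$-region. An arc $h\to z$ on an edge inside a region would therefore be superfluous. This proves R1.

For every edge $e'$ with an end in the region of $c$, the function $F_c$ depends only on $P_{e'}(z)\setminus h$. By $(*)$, it depends only on $\Pi_c(z)$. If $e\ni c$ is $z$-quiet and shows $z$, then $I(z,\Pi_c(z),e)$ holds, and minimality gives R2. □

Call a feature $y$ *indirect* if $h\notin C(y)$. Let $y$ be an indirect feature of a regular network, and write $C=C(y)$. Then $H$ is a single $y$-region. By R2, $\Pi_c(y)=C$ for every $c$, and so $C\subseteq P_e(y)$ for every $e$.

**Definition 3.4** *Let $A_c$ be the set of ancestors of $y$ in $M_c$, excluding $y$. Restrict $M_c$ to $A_c$, and delete every arc that leaves a member of $C$. The connected components of the resulting graph are the* **districts** *of $c$.*

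**Definition 3.5** *A hypothesis $c$ is* **between** *$a$ and $b$ if, for each district $D$ of $c$,*

$$c\sim_z a\ \text{ for all } z\in D,\qquad\text{or}\qquad c\sim_z b\ \text{ for all } z\in D .$$

*The feature $y$* **passes the path test** *if every two hypotheses $a$ and $b$ are joined, in the similarity graph, by a path whose hypotheses are all between $a$ and $b$.*

The hypotheses $a$ and $b$ are always between $a$ and $b$. For the networks of Section 2.2, the only question is thus whether $h_2$ is between $h_1$ and $h_3$. In each network, the $u$-regions are $\{h_1\}$ and $\{h_2,h_3\}$, and the $v$-regions are $\{h_1,h_2\}$ and $\{h_3\}$.

| Network | Districts of $h_2$ | Path test |
|---|---|---|
| I | $\{u\},\{v\}$ | passes |
| II | $\{u,v,w\}$ | fails |
| III | $\{u\},\{v\},\{w\}$ | passes |

## 3.3 Soundness: Preliminary Results

The next lemma and part (a) of the theorem that follows it are, in substance, the argument behind the multinet conversion of Geiger and Heckerman (1991, 1993).

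**Lemma 3.2** *Let $p$ satisfy $\mathcal N$, let $e$ omit $z$, and let $c\in e$. For any $X\subseteq Y_{<z}$, the assertion $I(z,X,\{c\})$ implies $I(z,X,e)$.*

**Proof:** Put $W=P_e(z)$ and $U=Y_{<z}\setminus W$. Under both hypotheses of $e$, the distribution of $z$ given $Y_{<z}$ is one function $F$ of $W$. Given $h\in e$, the set $W$ is independent of $(h,U)$.

Fix an instance of $U$ that is possible under $c$. It occurs under $c$ together with every instance of $W$ that is possible given $h\in e$. Hence $I(z,X,\{c\})$ forces $F$ to depend only on $X\cap W$. □

For an instance $\mathbf x$ of a set of features, let $H(\mathbf x)$ be the set of hypotheses under which $\mathbf x$ is possible. We call this set connected if it is empty or induces a connected subgraph of the similarity graph.

**Theorem 3.1 (Soundness, given supports)** *Let $p$ satisfy $\mathcal N$, let $y$ be a feature, and put $X=C(y)\setminus h$.*

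*a. The assertion $I(y,X\cup\{h\},H)$ holds. Thus, $\mathcal G$ can be incorrect only at indirect features.*

*b. If $y$ is indirect and $H(\mathbf x)$ is connected for every instance $\mathbf x$ of $X$, then $I(y,X,H)$ holds.*

*c. Suppose that $\mathcal N$ is regular, $y$ is indirect, and $H(\mathbf x)$ is disconnected for some instance $\mathbf x$ of $X$. Then some distribution satisfies $\mathcal N$, agrees with $p$ on $(h,Y_{<y})$, and violates $I(y,X,H)$.*

**Proof** (a): Consider the set of hypotheses $c$ for which $I(y,X,\{c\})$ holds. It contains both ends of every edge that shows $y$, so it is nonempty. By Lemma 3.2, it is closed along edges that omit $y$. Because the similarity graph is connected, the set is $H$.

**Proof** (b): The assertion $I(y,X,e)$ holds for every edge $e$. If $e$ shows $y$, this is because $P_e(y)\subseteq X$. Otherwise it follows from (a) and Lemma 3.2. Hence $p(y\,|\,\mathbf x,c)$ is constant as $c$ moves along any path in $H(\mathbf x)$.

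**Proof** (c): Let $K$ be a component of $H(\mathbf x)$. Redefine $y$ to be the indicator of the event that $h\in K$ and $X=\mathbf x$. Make all later features constant.

On an edge with no end in $K$, we have $y=0$. On an edge with an end in $K$, the other end is either in $K$ or outside $H(\mathbf x)$. On such an edge, $y$ is the indicator of $X=\mathbf x$. Since $X\subseteq P_e(y)$ for all $e$, the new distribution satisfies $\mathcal N$. Comparing $K$ with another component of $H(\mathbf x)$ shows that $I(y,X,H)$ fails. □

To produce counterexamples for which a network is minimal, we combine distributions. Given $p$ and $q$, define $p\otimes q$ as follows. The prior on $h$ is that of $p$, and each feature is a pair. Given $h$, the first coordinates follow $p$, and the second coordinates independently follow $q$.

**Lemma 3.3** *If $p$ and $q$ satisfy $\mathcal N$, then so does $p\otimes q$. Suppose further that $I(y,Z,E)$ fails for one factor, at two instances with hypotheses $a$ and $b$ (possibly equal). If some instance of $Z\setminus h$ is possible under both $a$ and $b$ in the other factor, then $I(y,Z,E)$ fails for $p\otimes q$.*

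**Proof:** The distribution of $y$ given $(h,Y_{<y})$ is the product of the corresponding distributions in the two factors. This gives the first claim.

For the second claim, extend the common instance of $Z\setminus h$ to possible instances of $Y_{<y}$ under $a$ and under $b$. Pair these with the two given instances. The resulting instances agree on $Z$, and the two distributions of $y$ differ in one marginal. □

## 3.4 Soundness: All Distributions

**Theorem 3.2 (Soundness)** *Let $y$ be an indirect feature of a regular network $\mathcal N$. The following are equivalent.*

*1. The feature $y$ passes the path test.*

*2. $I(y,C(y),H)$ holds for every distribution that satisfies $\mathcal N$.*

*3. $I(y,C(y),H)$ holds for every distribution that satisfies $\mathcal N$ and has at most three instances per feature.*

*If $\mathcal N$ is positively consistent, these statements are also equivalent to the following.*

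*4. $I(y,C(y),H)$ holds for every distribution for which $\mathcal N$ is minimal.*

*In particular, the construction of the global map from a regular network is sound for all distributions if and only if every indirect feature passes the path test.*

The idea is to start from two instances, possible under $a$ and under $b$, that agree on $C$. We splice them, district by district, into an instance that is possible under a hypothesis $c$ between $a$ and $b$.

Zeros create an obstacle. Even when $c\sim_z a$, the conditional distribution of $z$ need not be the same under $c$ as under $a$, as Section 2.1 shows. We overcome the obstacle by an induction that treats all pairs of hypotheses at once, so that the path test can be applied again to $a$ and $c$.

For the next three lemmas, fix a regular network, an indirect feature $y$ with $C=C(y)$, and a distribution $p$ that satisfies the network.

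**Lemma 3.4** *Let $R$ be the $z$-region of $c$, and suppose that some edge inside $R$ shows $z$. Then $I(z,\Pi_c(z),e)$ holds for every edge $e$ inside $R$.*

**Proof:** By R1, all edges inside $R$ are $z$-quiet. By R2, the assertion holds for those that show $z$. Since $R$ is connected, Lemma 3.2 carries it to those that omit $z$. □

**Lemma 3.5** *Suppose that the edge $\{c,d\}$ omits some member of $A_c\cup\{y\}$. Then it omits all of them. Moreover, $A_d=A_c$, we have $c\sim_z d$ for all $z\in A_c$, and $A_c$ has the same distribution under $c$ and $d$.*

**Proof:** The set $A_c\cup\{y\}$ is connected in $M_c$, and no arc of $M_c$ joins a shown feature to an omitted one. So the edge omits the whole set. It is therefore $z$-quiet for each member $z$, which gives $\Pi_d(z)=\Pi_c(z)$ and hence $A_d=A_c$. The last claim holds because omitted features are jointly independent of $h$, given $h\in\{c,d\}$. □

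Call two hypotheses *twins* if they are equal or are joined by a path of edges that omit $y$. For each triple $(a_0,a_1,c)$ with $c$ between $a_0$ and $a_1$, fix a labeling $\lambda:A_c\to\{0,1\}$ with two properties: $\lambda$ is constant on each district, and $c\sim_z a_{\lambda(z)}$ for all $z$.

If $c$ is a twin of $a_0$, we choose $\lambda\equiv0$. Otherwise, if $c$ is a twin of $a_1$, we choose $\lambda\equiv1$. Lemma 3.5 permits these choices. Let $Y_k$ be the set of the first $k$ features.

**Lemma 3.6 (Splicing)** *Suppose that $y$ passes the path test. Let $k\le|Y_{<y}|$, and let $c$ be between $a_0$ and $a_1$. Let $\mathbf s^0$ and $\mathbf s^1$ be instances of $Y_k$ that are possible under $a_0$ and $a_1$, respectively, and that agree on $C\cap Y_k$. Then the instance of $A_c\cap Y_k$ that gives each $z$ the value $\mathbf s^{\lambda(z)}_z$ is possible under $c$.*

**Proof:** We use induction on $k$, for all triples and all instances simultaneously. The case $k=0$ is trivial. Assume the lemma for $k$. Let $\mathbf s^0$ and $\mathbf s^1$ be instances of $Y_{k+1}$ as in the statement, and let $z$ be feature $k+1$.

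If $c$ is a twin of $a_0$ or $a_1$, the conclusion follows from Lemma 3.5 and the choice of $\lambda$. If $z\notin A_c$, it follows from the induction hypothesis. So assume that neither case applies. By symmetry, we may suppose that $\lambda(z)=0$.

Put $X=\Pi_c(z)$. Let $\mathbf s$ be the restriction of $\mathbf s^0$ to $Y_k$, and let $\mathbf x$ be its restriction to $X$. By induction, the spliced instance of $A_c\cap Y_k$ is possible under $c$. Extend it to an instance $\mathbf r$ of $Y_k$ that is possible under $c$. Each member of $X\setminus C$ lies in the district of $z$, and so has label 0. Therefore

$$\mathbf r\text{ and }\mathbf s\text{ agree on }(C\cap Y_k)\cup X. \tag{3.1}$$

It suffices to prove that

$$p(z\,|\,\mathbf r,c)=p(z\,|\,\mathbf s,a_0), \tag{3.2}$$

because the right side gives positive probability to $\mathbf s^0_z$. Let $R$ be the $z$-region that contains $c$ and $a_0$.

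*Step 1: $I(z,X,e)$ holds for every edge $e$ inside $R$.* Take a path of $z$-quiet edges from $c$ to $a_0$. If all its edges omitted $z$, repeated use of Lemma 3.5 would show that they all omit $y$. Then $c$ would be a twin of $a_0$. Hence some edge inside $R$ shows $z$, and Lemma 3.4 applies.

*Step 2: If $d$ is between $a_0$ and $c$, then $d\in R$ and $X\subseteq A_d$.* Choose a directed path $z=z_0\to\cdots\to z_j$ in $M_c$ whose only member of $C$ is $z_j$. Here $j=0$ is allowed. The path lies in one district of $c$, so $c\sim_{z_i}a_0$ for every $i$.

Suppose that $z_i\in A_d$. Since $d$ is between $a_0$ and $c$, and these two hypotheses share a $z_i$-region, we have $d\sim_{z_i}c$. Thus $\Pi_c(z_i)=\Pi_d(z_i)\subseteq A_d$. Starting from $z_j\in C\subseteq A_d$ and working backward, we obtain $d\sim_z c$ and $X\subseteq A_d$.

*Step 3: $\mathbf x$ is possible under every $d$ between $a_0$ and $c$.* By (3.1), the induction hypothesis applies to the triple $(a_0,c,d)$ with the instances $\mathbf s$ and $\mathbf r$. The resulting spliced instance is possible under $d$. By Step 2 and (3.1), its restriction to $X$ is $\mathbf x$, whatever the labels are.

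Now the path test supplies a path from $a_0$ to $c$ whose hypotheses are all between $a_0$ and $c$. By Steps 2 and 3, this path lies in $R\cap H(\mathbf x)$. Applying Step 1 to each of its edges gives

$$p(z\,|\,\mathbf s,a_0)=p(z\,|\,\mathbf x,a_0)=p(z\,|\,\mathbf x,c)=p(z\,|\,\mathbf r,c),$$

which is (3.2). □

**Proof of Theorem 3.2** (1 implies 2): Let $\mathbf x$ be an instance of $C$, and let $a_0,a_1\in H(\mathbf x)$. Extend $\mathbf x$ to instances of $Y_{<y}$ that are possible under $a_0$ and $a_1$. By Lemma 3.6, $\mathbf x$ is possible under every hypothesis between $a_0$ and $a_1$. The path test then shows that $H(\mathbf x)$ is connected, and Theorem 3.1(b) applies.

Clearly, 2 implies both 3 and 4.

**Proof** (3 implies 1): Suppose that the path test fails for $a_0$ and $a_1$. Then $C\ne\emptyset$, since otherwise there are no districts and every hypothesis is between $a_0$ and $a_1$.

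Give each $z\in Y_{<y}$ the instances $0$, $1$, and $\star$. For $z\in C$, let $0$ and $1$ be two names for the same instance. Under hypothesis $c$, and given the earlier features, let $z$ be uniform on its *allowed* instances, which are defined as follows:

- The instance $\star$ is always allowed.
- For $j\in\{0,1\}$, rule $j$ allows the instance $j$ if $c\sim_z a_j$ and every member of $\Pi_c(z)$ has the value $j$.

Make $y$ and all later features constant. The conditional distribution of each $z\in Y_{<y}$ depends only on $\Pi_c(z)$ and on the $z$-region of $c$. Hence this distribution satisfies $\mathcal N$.

Let $\mathbf 0$ be the instance of $C$ with no $\star$. Under $a_j$, all of $Y_{<y}$ can take the value $j$. So $a_0,a_1\in H(\mathbf 0)$.

Now let $c\in H(\mathbf 0)$, and choose an instance of $Y_{<y}$ that is possible under $c$ and extends $\mathbf 0$. A feature whose value is not $\star$ has no parent in $M_c$ with the value $\star$. Therefore no member of $A_c$ has the value $\star$.

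Label each $z\in A_c$ with a rule $j$ that allows its value, so that $c\sim_z a_j$. For $z\notin C$, the label equals the value. Suppose that $v\to z$ is an arc of $M_c$ within $A_c$, with $v\notin C$, and that $z$ has label $j$. Then $v$ has the value $j$, and hence the label $j$. The labels are thus constant on districts, so $c$ is between $a_0$ and $a_1$.

It follows that $H(\mathbf 0)$ is disconnected. The proof of Theorem 3.1(c) now gives a distribution $q$ that contradicts statement 3.

**Proof** (4 implies 1): Suppose that the test fails, and take $q$ as above. One instance of $Y$ is possible in $q$ under every hypothesis: all of $Y_{<y}$ has the value $\star$, $y=0$, and the later features take their constant values.

Let $\mathcal N$ be minimal for a strictly positive distribution $p^+$. By Lemma 3.3, $\mathcal N$ is minimal for $q\otimes p^+$, and $I(y,C,H)$ fails for $q\otimes p^+$. This contradicts statement 4.

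The last sentence of the theorem follows from Theorem 3.1(a). □

On trees, the test has a simple form. A *branch* at $c$ is the set of edges on the paths that leave $c$ through one given neighbor.

**Corollary 3.1** *Let the similarity graph of a regular network be a tree. An indirect feature fails the path test if and only if there are a hypothesis $c$, a district $D$ of $c$, and two branches at $c$, each containing a local map with an arc from $h$ into $D$. If the districts are the same for all hypotheses, then the feature passes if and only if each district receives arcs from $h$ in at most one local map.*

**Proof:** In a tree, $c\sim_z a$ if and only if no map on the path from $c$ to $a$ contains $h\to z$. The test requires that $c$ be between $a$ and $b$ whenever $a$ and $b$ lie in different branches at $c$. This gives the first claim. The second follows because any two distinct edges lie in different branches at some hypothesis. □

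## 3.5 Repair and Minimality

**Algorithm 3.1 (Global map, regular networks)**

```
Form the graph union of the local maps
Compute all regions and hypothesis-specific maps
For every indirect feature y do
    Compute the districts of every hypothesis
    For every pair of hypotheses a and b do
        Form the subgraph induced by the hypotheses between a and b
        If a and b are not connected in this subgraph then
            Mark y
Add an arc from h to every marked feature, and return the graph
```

**Theorem 3.3** *Algorithm 3.1 runs in polynomial time, and every distribution that satisfies $\mathcal N$ satisfies the returned map. Any map with this property that is obtained from $\mathcal G$ by adding arcs from $h$ contains the returned map.*

**Proof:** Suppose that there are $n$ features, $m$ hypotheses, and $l$ edges. The regions and hypothesis-specific maps take time $O(n^2l)$. For each $y$, the districts take time $O(mn^2)$, the betweenness relation takes $O(m^3n)$, and the connectivity tests take $O(m^2l)$.

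Theorem 3.1(a) covers every feature that has $h$ as a parent in the returned map. Theorem 3.2 covers the others. It also shows that no marked feature can be left without its new arc. □

We turn to the second half of Heckerman's theorem, which concerns minimality.

**Theorem 3.4 (Minimality)** *Let $\mathcal N$ be any network that is minimal for $p$, and suppose that $p$ satisfies $\mathcal G$. No arc into $y$ is superfluous in $\mathcal G$ if either of the following holds.*

*a. Some local map contains all the arcs of $\mathcal G$ into $y$.*

*b. Every instance of $C(y)\setminus h$ is possible under every hypothesis.*

**Proof:** Suppose that $I(y,C(y)\setminus v,H)$ holds for some $v\in C(y)$. In case (a), restricting this assertion to the given map contradicts local minimality.

In case (b), choose a map $D_e$ that contains $v\to y$. Given $h\in e$, the conditional distribution of $y$ is a function on the product of $e$ with the instances of $C(y)\setminus h$. It depends only on $P_e(y)$, and also only on $C(y)\setminus v$. By $(*)$, the arc is superfluous in $D_e$, a contradiction. □

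Theorems 3.1(a), 3.1(b), and 3.4(b) together recover Heckerman's result for strictly positive distributions.

Condition (a) holds whenever $y$ has the same nondistinguished parents in every map that shows it. Heckerman reports few exceptions to this pattern in practice (his Section 3.10). Consider a positively consistent network in which every feature follows the pattern. For such a network, both halves of his theorem hold for all distributions exactly when every indirect feature passes the path test.

## 3.6 Soundness and Consistency: Unrestricted Networks

An expert whose distribution contains zeros can compose a consistent network that is not regular. By Theorem 3.1(a), adding an arc from $h$ to every indirect feature is then still safe. Deciding whether any such arc is needed is much harder.

**Theorem 3.5** *Each of the following problems is PSPACE-hard, even for networks that are both ordinary and comprehensive.*

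*a. Does every distribution that satisfies $\mathcal N$ satisfy $\mathcal G$?*

*b. Does every distribution for which $\mathcal N$ is minimal satisfy $\mathcal G$?*

*c. Is $\mathcal N$ consistent?*

*Problems (a) and (b) remain hard when the similarity graph is a star.*

**Proof:** See Appendix A.

# 4 Conclusions and Future Work

For a network that passes Heckerman's consistency check, the independence assertions of the global map no longer need to be validated by hand when zeros are present. A polynomial-time test either certifies them for all distributions or identifies the missing arcs from $h$. No probabilities need to be assessed to run the test.

Three questions remain open. First, Theorem 3.4 gives only sufficient conditions for minimality. Second, the counterexamples in Theorem 3.2 may use three instances per feature. If all features must be binary, the path test is still sufficient, but I have not shown that it is necessary. Third, I have not treated similarity hypergraphs, or a distinguished node with parents.

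# Appendix A: Proof of Theorem 3.5

A *flip* replaces a perfect matching by another whose symmetric difference with it is a 4-cycle. Given a graph and two perfect matchings, it is PSPACE-complete to decide whether a sequence of flips joins them (Bonamy et al., 2019, Theorem 1). We reduce from this problem.

## A.1 Moves on Bit Vectors

Let $B$ contain one bit for each edge of the given graph, one bit $t_Q$ for each 4-cycle $Q$, and one further bit $t$. For each $Q$ and each of its two pairs of opposite edges, form the set consisting of that pair, $t_Q$, and $t$. Let $\mathcal F$ be the family of these sets.

A *move* complements a vector $\eta\in\{0,1\}^B$ on a set $S\in\mathcal F$ on which $\eta$ is constant. Moves are reversible. Let $\sigma$ and $\tau$ be the indicator vectors of the two matchings, and let $\mathcal R$ be the set of vectors reachable from $\sigma$.

From the vector of a perfect matching, a move must switch on $t$, some $t_Q$, and an absent pair of edges of $Q$. The next move must switch off one of the two sets of that same $Q$. It therefore either undoes the first move or completes a flip. Conversely, every flip is achieved by two moves. Hence the matchings are joined by flips if and only if $\tau\in\mathcal R$.

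## A.2 The Networks

The similarity graph of $\mathcal N$ is a star with center $c$. Its edges are $e_a=\{a,c\}$, $e_b=\{b,c\}$, and $e_S=\{c_S,c\}$ for each $S\in\mathcal F$. Put

$$S_{e_a}=\{w:\sigma_w=1\},\qquad S_{e_b}=\{w:\tau_w=0\},\qquad S_{e_S}=S .$$

Each of these is a nonempty proper subset of $B$.

The features, in order, are the members of $B$, a feature $u$, a set $Z$ containing two features $f_e$ and $g_e$ for each edge $e$, and finally $y$ and $o$. Every map shows every feature. The arcs are as follows.

- In every map, each member of $S_e$ points to $f_e$, and each member of $B\setminus S_e$ points to $g_e$.
- In $D_{e_a}$, the node $h$ points to $f_{e_a}$ and $g_{e_b}$.
- In $D_{e_b}$, the node $h$ points to $f_{e_b}$ and to every $g_e$ with $e\ne e_b$.
- In $D_e$, the parents of $y$ are $f_e$ and $g_e$.
- In every map, the parents of $o$ are $h$, $u$, and $t$.

Every map is connected, and $C(y)=Z$.

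For problem (c), we form a network $\mathcal N'$ by adding a hypothesis $d$ and the edges $\{b,d\}$ and $\{a,d\}$. No features are added. Both new maps contain the arcs listed above for every map, the arc $h\to u$, and arcs into $y$ from all of $Z\cup\{u\}$. The map for $\{a,d\}$ also contains $h\to y$, and every arc from $h$ into $Z$ that occurs in $D_{e_a}$ or $D_{e_b}$.

## A.3 The Case $\tau\in\mathcal R$

Let $p$ satisfy $\mathcal N$. The members of $B\cup\{u\}$ are independent, and their distributions do not depend on the hypothesis. By Theorem 3.1, $\mathcal G$ is thus correct at every feature other than $y$.

The set $B\cup Z\cup\{y\}$ has the same distribution under each $c_S$ as under $c$. Also, $c$ is adjacent to both $a$ and $b$. It remains only to show that $p(y|\mathbf z,a)=p(y|\mathbf z,b)$ whenever an instance $\mathbf z$ of $Z$ is possible under both $a$ and $b$.

Choose instances $\beta^0$ and $\beta^1$ of $B$ that are possible together with $\mathbf z$ under $a$ and $b$, respectively. For $\eta\in\{0,1\}^B$, let $\beta^\eta$ take the value of each $w$ from $\beta^{\eta_w}$. Then $\beta^\eta$ is possible under $c$.

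For $v\in Z$, put $\mathbf z_v(\eta)=\mathbf z_v$ if this value has positive probability given $\beta^\eta$ and $c$. Otherwise, let $\mathbf z_v(\eta)$ be the first value that does, in some fixed order. Then $\mathbf z_v(\eta)$ depends only on the restriction of $\eta$ to the parents of $v$ in $B$. The members of $Z$ are independent given $B$ and $c$, so $\mathbf z(\eta)$ is possible under $c$. Put

$$\Phi(\eta)=p(y\,|\,\mathbf z(\eta),c).$$

The maps $D_{e_a}$ and $D_{e_b}$ give $\mathbf z_v(\eta)=\mathbf z_v$ in each of two situations:

- $\eta$ is 0 on the parents of $v$ in $B$, and $e_a$ is $v$-quiet.
- $\eta$ is 1 on the parents of $v$ in $B$, and $e_b$ is $v$-quiet.

A move on $S$ therefore changes neither the $f_{e_S}$ coordinate nor the $g_{e_S}$ coordinate of $\mathbf z(\eta)$. By $D_{e_S}$, it does not change $\Phi$.

Furthermore, $\mathbf z(\sigma)$ agrees with $\mathbf z$ on $f_{e_a}$ and $g_{e_a}$, and $\mathbf z(\tau)$ agrees with $\mathbf z$ on $f_{e_b}$ and $g_{e_b}$. Hence

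$$p(y|\mathbf z,a)=\Phi(\sigma)=\Phi(\tau)=p(y|\mathbf z,b).$$

So the answer to both (a) and (b) is yes for $\mathcal N$.

Next, let $p$ satisfy $\mathcal N'$. Conditioned on $h\ne d$, it satisfies $\mathcal N$. Suppose that an instance $(\mathbf z,\mathbf u)$ of $Z\cup\{u\}$ is possible under both $a$ and $d$. Under $b$, the set $Z$ is distributed as under $d$, the feature $u$ is distributed as under $a$, and the two are independent. So $(\mathbf z,\mathbf u)$ is possible under $b$.

The result just proved and the map for $\{b,d\}$ now give

$$p(y|\mathbf z,\mathbf u,a)=p(y|\mathbf z,\mathbf u,b)=p(y|\mathbf z,\mathbf u,d).$$

Thus $h\to y$ is always superfluous in the map for $\{a,d\}$, and $\mathcal N'$ is inconsistent.

## A.4 The Case $\tau\notin\mathcal R$

We define two distributions that satisfy $\mathcal N'$. In both, $B$ is a vector $\eta$ of independent fair bits.

*The distribution $p_1$.* The features $u$ and $o$ are constant, and $d$ behaves exactly as $b$ does. Each member of $Z$ copies the restriction of $\eta$ to its parents in $B$, with three exceptions:

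- Each $f_{e_S}$ reports the all-1 vector as the all-0 vector.
- Under $a$, the features $f_{e_a}$ and $g_{e_b}$ are all-1 vectors.
- Under $b$, the feature $f_{e_b}$ and every $g_e$ with $e\ne e_b$ are all-0 vectors.

Under $c$ and each $c_S$, let $y$ indicate whether $\eta\in\mathcal R$. Under $a$, let $y$ indicate whether the vector assembled from $f_{e_a}$ and $g_{e_a}$ lies in $\mathcal R$. Under $b$, use $f_{e_b}$ and $g_{e_b}$ in the same way. On the edge $e_S$, the pair $(f_{e_S},g_{e_S})$ determines $\eta$ up to one move, and so determines $y$. It follows that $p_1$ satisfies $\mathcal N'$.

Compare $\eta\equiv0$ under $a$ with $\eta\equiv1$ under $b$. Both give the same instance of $Z$, in which $f_{e_a}$ and $g_{e_b}$ are all 1 and the other members are all 0. The assembled vectors are $\sigma$ and $\tau$, so the values of $y$ differ. Hence $I(y,Z,\{a,b\})$ fails. For the same reason, $h\to y$ is not superfluous in the map for $\{a,d\}$.

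*The distribution $p_2$.* The remaining features are defined as follows.

- The feature $u$ is uniform on $\{0,1,2\}$ under $d$, and uniform on $\{0,1\}$ otherwise.
- Each $v\in Z$ reports its parent bits and a private coin. The coin has bias $1/3$ under $a$ if $D_{e_a}$ contains $h\to v$. It has bias $1/3$ under $b$ and $d$ if $D_{e_b}$ contains $h\to v$. In all other cases it is fair.
- The feature $y$ is the parity of $\eta$ if $u\ne2$, and a copy of the whole instance of $Z$ if $u=2$.
- The feature $o$ reports $u$, $t$, and a coin whose bias is different for each hypothesis.

Each pair $(f_e,g_e)$ determines the parity of $\eta$, so $p_2$ satisfies $\mathcal N'$.

Under $p_2$, every arc between features is shown to be nonsuperfluous by two instances with the same hypothesis. For the arcs into $Z$ and $o$, change the reported parent. For the arcs into $y$ on an edge $e$ of the star, change one bit inside or outside $S_e$. For the arcs into $y$ on the two new edges, work under $d$ with $u=2$, and change either one coin or $u$.

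Every arc from $h$, other than $h\to y$, is also nonsuperfluous under $p_2$. The other parents of its head lie in $B\cup\{u\}$.

*The product.* Under $p_1$, the distribution of $B\cup\{u\}$ does not depend on the hypothesis. Under $p_2$, some instance of $Z\cup\{u\}$ is possible under every hypothesis. By Lemma 3.3, all the failures of independence listed above persist in $p_1\otimes p_2$.

So $\mathcal N'$ is minimal for this product, and is consistent. Conditioned on $h\ne d$, the product makes $\mathcal N$ minimal and violates $\mathcal G$. Thus the answer to both (a) and (b) is no for $\mathcal N$.

Both networks can be built in polynomial time, and PSPACE is closed under complement. All three problems are therefore PSPACE-hard. □
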